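\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{rmk}{Remark}
\newtheorem*{assumption*}{Assumption}
\newcommand{\sR}{\mathbb{R}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\fD}{\mathcal{D}}
\newcommand{\fU}{\mathcal{U}}
\newcommand{\vep}{\varepsilon}
\newcommand{\TT}{\mathrm{T}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\artanh}{\operatorname{artanh}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\TV}{\operatorname{TV}}

\title{Global Recovery of Overparameterized Deep Neural Networks\\ at the Optimistic Sample Size Plus One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The optimistic sample size $O(f^*)$ is the number of samples that a model needs to recover a target $f^*$ when it is linearized at the best parameter representing $f^*$. We prove that training from a random initialization needs only one sample more. Consider a fully-connected tanh network of any depth, trained by gradient descent on the squared loss with weight decay and slowly decreasing Gaussian noise, with the biases decayed much less than the weights. For almost every target given by a narrower network and almost every set of $n\geqslant O(f^*)+1$ inputs, training recovers $f^*$ with high probability, for all hidden widths of at least $2n$. For a fixed target and fixed inputs, the number of steps is polynomial in the number of parameters and in the logarithm of the inverse error. The hyperparameter schedule does not depend on the target. No method succeeds with fewer than $O(f^*)$ samples outside a null set of targets, and the extra sample cannot be removed in general. We also prove global recovery of every nonconstant target from a number of samples independent of the width, which equals $O(f^*)+1$ for two-layer networks.
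\end{abstract}

\noindent\textbf{Keywords:} deep learning theory, overparameterization, global recovery guarantee, optimistic sample size, Langevin dynamics.

\section{Introduction}

How many samples does a trained model need in order to reproduce its target? For a linear model the answer is the number of parameters. Zhang, Zhang, Zhang and Bai \cite{llr} showed that a deep neural network (DNN) has the potential to do far better. They defined the optimistic sample size $O(f^*)$ and proved that it is at most the parameter count of any narrower network expressing $f^*$, however wide the model is. Their guarantee, called local linear recovery (LLR), concerns the linearization of the model at a point that already represents the target. It does not say that training finds such a point, and a wide network has infinitely many other ways to fit the data. They asked whether overparameterized DNNs have stronger recovery guarantees, and which training strategy recovers a target from nearly the optimistic number of samples.

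We answer both questions for fully-connected tanh networks of every depth. The strategy is gradient descent on the squared loss, with weight decay and with Gaussian noise that is gradually switched off. The essential choice is to decay the biases much less than the weights. The noise then carries the bias of a neuron deep into saturation, where the neuron is effectively constant, unless the data require that neuron. Each working neuron therefore has a cost in entropy, and training settles on the smallest network that expresses the target. We use no sparsity penalty and no pruning.

We obtain three results, compared with earlier ones in Table~\ref{tab:compare}.
(i) For almost every target given by a narrower network, $n\geqslant O(f^*)+1$ generic samples suffice for global recovery by every network with hidden widths at least $2n$ (Theorem~\ref{thm:main}). With $M$ parameters, error $\eta$ is reached in a number of steps polynomial in $M$ and $\log(1/\eta)$. Recovery is stable under small label errors.
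(ii) For every nonconstant target with $k$ hidden neurons in input dimension $d$, any $n\geqslant k(d+2)+k^2/4+2$ generic samples suffice. For two-layer networks, $O(f^*)+1$ samples suffice for every such target (Theorem~\ref{thm:every}).
(iii) With fewer than $O(f^*)$ samples every method fails for almost every target, and with exactly $O(f^*)$ samples every method can fail on a set of positive measure (Proposition~\ref{prop:sharp}).

The results concern a fixed target and fixed inputs, with width and accuracy free to grow. The degree of the polynomial in (i) depends on $d$, the depth and $n$. We make no claim of efficiency as the target grows.

\section{Related works}

The optimistic estimate was proposed in \cite{optimistic} and developed in \cite{llr}. A local recovery guarantee for two-layer networks was proved in \cite{geometry}. Experiments indicate that small initialization \cite{llr,disentangle} and dropout \cite{dropout} can bring training near the optimistic sample size. Recovery theorems for two-layer networks, such as \cite{zhong,akiyama}, assume particular input distributions and well-conditioned targets, and use more samples. We know of no earlier theorem in which training a deep overparameterized network attains the optimistic sample size up to an additive constant.

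The function of a deep tanh network determines its parameters up to symmetry, generically \cite{fefferman} and in fact whenever the network is regular \cite{vb}. Grohs and Tr\"odler \cite{gt} proved that the tangent functions at a regular parameter are linearly independent. They deduced stable sampling and local convergence from $2M+1$ samples when the model has exactly the architecture of the target. We use both structural theorems. The dimension count in Proposition~\ref{prop:every} follows Sontag \cite{sontag}; see also \cite{amir}.

Buzaglo et al.\ \cite{buzaglo} showed that random interpolating quantized networks generalize when the teacher is narrow. Closest to our statistical result, Yoshida, Ishikawa and Imaizumi \cite{yii} obtain zero generalization error for a random point of the interpolating set. Their sample size for DNNs grows with the width of the student, and their theorem does not involve training. The cost that a diffuse prior assigns to each parameter in use is the Occam factor \cite{mackay}, and an analogous emptying of superfluous components occurs in mixture models \cite{rm}. Our averaging over the target is in the spirit of Doob's consistency argument \cite{doob}.

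Tsipory et al.\ \cite{tsipory} prove convergence of the training loss to a floor for Langevin dynamics in deep networks. Recovery also requires knowing which interpolant is selected, so we prove mixing. We combine canonical paths \cite{js}, low-loss paths through spare neurons \cite{nguyen,kuditipudi}, the Maurey--Pisier rotation \cite{pisier}, and annealing under weak Poincar\'e inequalities \cite{rw,hmrw}. The time discretization is treated by Girsanov's theorem as in \cite{dalalyan}.

\section{Theory of global recovery}

\subsection{Assumptions and definitions}

\begin{assumption*}
(i) The model $f_\theta$ is an $L$-layer fully-connected network, $L\geqslant2$, with widths $m_0=d,m_1,\dots,m_{L-1},m_L=1$:
\[
h^{[0]}=x,\qquad h^{[l]}=\tanh\big(W^{[l]}h^{[l-1]}+b^{[l]}\big)\ \ (l<L),\qquad f_\theta(x)=W^{[L]}h^{[L-1]}+b^{[L]}.
\]
We write $\theta=(W,b)\in\sR^M$. All networks in this paper have the same $d$ and $L$.
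(ii) The target $f^*$ is a nonconstant function expressed by some network of this form.
(iii) The data are $X=(x_1,\dots,x_n)$ and $y_i=f^*(x_i)+\xi_i$. The label error $\xi\in\sR^n$ is deterministic and may be zero.
\end{assumption*}

The residual is $\rho(\theta)=(f_\theta(x_i)-y_i)_{i=1}^n$. A \emph{unit} is a hidden neuron or the output. We write $h_u$ for the activation of a neuron $u$ and $W_{ju}$ for the weight from $u$ to $j$. The norm $|\cdot|$ is Euclidean, and $\|\cdot\|_\infty$ is the largest absolute entry. ``Almost every'' refers to Lebesgue measure.

The \emph{model rank} at $\theta$ is the dimension of the span of the tangent functions $\partial_{\theta_i}f_\theta$. By \cite[Theorem 1]{llr}, the optimistic sample size $O(f^*)$ is the least model rank among all $\theta$ with $f_\theta=f^*$.

\begin{definition}[regular parameter, symmetry]
A parameter is \emph{regular} if every hidden neuron has nonzero incoming and outgoing weight vectors, and no two neurons of a hidden layer have the same incoming weights and bias up to a common sign. A \emph{symmetry} permutes the neurons within the hidden layers and, for some of them, reverses the signs of the incoming weights, the bias and the outgoing weights.
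\end{definition}

Regular parameters form an open set of full measure. The symmetries form a finite group that preserves $f_\theta$.

\begin{thm}[structure of tanh networks \cite{vb,gt}]\label{thm:known}
(a) (Vla\v{c}i\'c and B\"olcskei \cite{vb}) Two regular parameters, of possibly different widths, that express the same function have the same widths and are related by a symmetry.

(b) (Grohs and Tr\"odler \cite[Theorem 1.3]{gt}) At a regular parameter the tangent functions are linearly independent.
\end{thm}

The constant $1$ and the activations of the last hidden layer are tangent functions. So by (b), a regular parameter expresses a nonconstant function. We record another direct consequence.

\begin{lemma}[minimal network]\label{lem:minimal}
The target has a regular representation $\theta^*$, unique up to symmetry. Let $k_l$ be its widths, $k$ its number of hidden neurons and $r$ its number of parameters. Every representation of $f^*$ with at most $k$ hidden neurons is a symmetric copy of $\theta^*$. In every model with $m_l\geqslant k_l$ for all $l$, we have $O(f^*)=r$.
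\end{lemma}

\begin{proof}
From a representation that is not regular we can delete a neuron without changing the function. A neuron with zero outgoing weights is dropped. A neuron with zero incoming weights is absorbed into the next biases. A duplicate is merged with its twin. No layer becomes empty, since $f^*$ is nonconstant. Repeating this ends at a regular representation, and Theorem~\ref{thm:known}(a) gives the first two claims.

Each deletion is undone by an affine map between the two parameter spaces that preserves the function everywhere. The map reinserts the neuron with its old outgoing weights, and with either its old incoming parameters or a signed copy of those of its twin. It then compensates in the next biases or in the outgoing weights of the twin. By the chain rule, deletion does not increase the model rank. Hence $O(f^*)\geqslant r$ by Theorem~\ref{thm:known}(b). Padding $\theta^*$ with zeros gives model rank $r$.
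\end{proof}

We keep the notation $\theta^*,k_l,k,r$ throughout. Each unit has at least two parameters, so $r\geqslant2k+2$.

\begin{definition}[annealed training]\label{def:training}
Fix an integer $Q\geqslant M$, a number $\lambda\in\{1,\log Q\}$, and integers $p_1\geqslant4$ and $p_2,p_3,p_4\geqslant2$. Put
\[
\tau=Q^{p_1},\qquad \vep=Q^{-p_2},\qquad \gamma=Q^{-p_4},\qquad K=Q^{p_3+p_4}.
\]
The objective at temperature $T\geqslant0$ is
\[
J_T(\theta)=\tfrac12|\rho(\theta)|^2+\tfrac T2\big(\lambda|W|^2+\tau^{-2}|b|^2\big).
\]
Let $T_s=Q^3\tau^2(1+1/Q)^{-s}$, and let $S$ be the first index with $T_S\leqslant\vep^2$. Draw $\theta$ from the measure $\mu$ with independent $\mathcal N(0,1/\lambda)$ weights and $\mathcal N(0,\tau^2)$ biases. For $T=T_1,\dots,T_S$, and finally for $T=0$, perform $K$ steps
\begin{equation}\label{eq:update}
\theta\leftarrow\theta-\gamma\nabla J_T(\theta)+\sqrt{2\gamma T}\,\zeta,
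\end{equation}
with a fresh $\zeta\sim\mathcal N(0,I_M)$ at each step. The last iterate is $\hat\theta$.
\end{definition}

The number $S$ is of order $Q\log Q$, so for large $Q$ there are at most $Q^{p_3+p_4+2}$ steps.

\begin{definition}[global recovery guarantee]\label{def:global}
The target $f^*$ has a \emph{global recovery guarantee} from $X$, with the hyperparameters $(\lambda,p_1,\dots,p_4)$, if for every $D>0$ there are $Q_0$ and $C_0$ such that the following holds. For every model with all hidden widths at least $2n$, every integer $Q\geqslant\max\{Q_0,M\}$ and every $|\xi|\leqslant\vep$, annealed training satisfies
\begin{equation}\label{eq:goal}
\sup_{|x|\leqslant D}|f_{\hat\theta}(x)-f^*(x)|\leqslant e^{-Q}+C_0|\xi|
\end{equation}
with probability at least $1-1/Q$.
\end{definition}

Such a model has $M>n$, and there is no upper limit on its widths. The constants $Q_0$ and $C_0$ do not depend on them.

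\subsection{Necessary sample sizes}

We first determine what any method can achieve. A \emph{method} is a sequence of measurable, possibly randomized maps from datasets to continuous functions. It \emph{recovers} $\theta^*$ from $X$ if, given exact labels, its outputs converge to $f_{\theta^*}$ in probability, uniformly on the unit ball. The method may know the widths $k_l$. By analyticity, two different targets differ on the unit ball, so they cannot both be recovered from the same dataset.

\begin{prop}[lower bounds]\label{prop:sharp}
(a) If $n<r$, then for every method and every $X$, the recovered parameters form a null set in $\sR^r$.

(b) Let $L=2$, $d=2$ and $k=1$, so that $r=5$. With $n=5$, every method fails on a set of pairs $(\theta^*,X)$ of positive measure.
\end{prop}

\begin{proof}
(a) The analytic map $\theta^*\mapsto(f_{\theta^*}(x_i))_{i=1}^n$ has constant rank less than $r$ on an open set of regular parameters of full measure. In suitable local coordinates, its fibers are parallel affine pieces of positive dimension. By Theorem~\ref{thm:known}(a), each piece contains finitely many recovered parameters. Fubini's theorem gives the claim.

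(b) The targets $\tanh x^{(1)}$ and $2\tanh x^{(2)}$ agree on the curve $x(s)=(\artanh s,\artanh(s/2))$, $|s|<1$. On this curve their tangent functions are, up to nonzero constant factors,
\[
1,\quad s,\quad a^2-s^2,\quad(a^2-s^2)\artanh s,\quad(a^2-s^2)\artanh(s/2),
\]
with $a=1$ and $a=2$ respectively. Both lists are linearly independent. Indeed, the derivative of a nonzero combination of $\artanh s$ and $\artanh(s/2)$ has a nonzero residue, so the combination is not rational. By analyticity, there are five points on the curve at which both $5\times5$ Jacobians are invertible. The map from $(\theta^*,X)$ to the dataset is then a local diffeomorphism at both targets, with the same value. So every dataset in an open set arises from two different targets, and the method fails for at least one of them.
\end{proof}

\section{Gibbs measures of overparameterized DNNs}\label{sec:gibbs}

At temperature $T>0$, the update \eqref{eq:update} discretizes a diffusion with invariant measure
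\[
d\nu_T=Z_T^{-1}e^{-|\rho|^2/(2T)}\,d\mu,\qquad Z_T=\int e^{-|\rho|^2/(2T)}\,d\mu\leqslant1.
\]
In this section we show that $\nu_{T_S}$ selects the target. In Section~\ref{sec:dynamics} we show that training follows these measures.

In both sections we fix $f^*$, distinct inputs $x_1,\dots,x_n$ with $n\geqslant r+1$, a radius $D\geqslant\max_i|x_i|$, and the exponents $p_i$. We assume $m_l\geqslant k_l$, $M\leqslant Q$ and $|\xi|\leqslant\vep$, and that $Q$ exceeds a threshold depending on the fixed data. The letter $C$ denotes constants that depend only on $d,L,n,p_1,p_2$, while $C_*$ and $c_*>0$ may also depend on $f^*$ and $X$. When $\lambda=\log Q$, we allow $C$ to depend on $f^*$ and $X$ as well. Put
\[
R=\sqrt{(\log Q)/\lambda}.
\]
For both choices of $\lambda$, any constant $C_*$ is at most $CR$ for large $Q$. No constant or threshold depends on the widths or on $\xi$.

\subsection{Theoretical preparation}

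\begin{definition}[dormant units and reduced network]
A unit $u$ is \emph{dormant} if $|b_u|>Q^2$, and \emph{awake} otherwise. Given a set $\fD$ of hidden neurons with signs $s_u=\pm1$, let $\Pi$ be the linear map that deletes the neurons in $\fD$ and replaces each remaining bias $b_j$ by $b_j+\sum_{u\in\fD}s_uW_{ju}$. Unless stated otherwise, $\Pi\theta$ is formed with the dormant hidden neurons of $\theta$ and with $s_u=\sgn b_u$. A network with an empty layer expresses a constant.
\end{definition}

The rows of $\Pi$ have disjoint supports and nonzero entries $\pm1$. Hence $\Pi\Pi^\TT$ is diagonal with entries in $[1,Q]$.

\begin{lemma}[reduction]\label{lem:reduce}
Fix $\fD$ and its signs. If $\|W\|_\infty\leqslant Q^{1/2}$ and $s_ub_u\geqslant Q^2/2$ for all $u\in\fD$, then for $|x|\leqslant D$ the quantities
\[
|h_u(x)-s_u|\ \ (u\in\fD),\qquad|f_\theta(x)-f_{\Pi\theta}(x)|,\qquad\big|\nabla_\theta\big(f_\theta(x)-f_{\Pi\theta}(x)\big)\big|
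\]
are at most $e^{-3Q}$. The first bound uses only the incoming parameters of $u$.
\end{lemma}

\begin{proof}
The weighted input of a neuron is at most $Q^{3/2}\max\{1,D\}\leqslant Q^2/4$ in absolute value. So the preactivation $z_u$ of $u\in\fD$ satisfies $s_uz_u\geqslant Q^2/4$. Both $|\tanh z_u-s_u|$ and $\tanh'z_u$ are then at most $4e^{-Q^2/2}$. Since $\tanh$ has bounded first and second derivatives, the chain rule amplifies these errors by at most $Q^C$ over $L$ layers.
\end{proof}

\begin{lemma}[partition function and typical parameters]\label{lem:Z}
Let $\kappa=1$ if $\lambda=1$, and $\kappa=(|\theta^*|+1)^2$ if $\lambda=\log Q$. For all $T\geqslant\vep^2/2$,
\begin{equation}\label{eq:Z}
Z_T\geqslant Q^{-\kappa}\tau^{-k-1}\min\{T,1\}^{r/2}.
\end{equation}
In particular $\nu_T\leqslant Q^C\mu$. Moreover, with $\nu_T$-probability at least $1-Q^{-10}$,
\begin{equation}\label{eq:typical}
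\|W\|_\infty\leqslant CR,\qquad\|b\|_\infty\leqslant C\tau\sqrt{\log Q},\qquad|\rho(\theta)|^2\leqslant CT\log Q.
\end{equation}
\end{lemma}

\begin{proof}
Retain the first $k_l$ neurons of each hidden layer, and let $\fD$ consist of the others. Condition on all parameters except the $r$ parameters of the retained subnetwork. With $\mu$-probability at least $1/2$, the conditioned weights are at most $Q^{1/2}$ in absolute value and all neurons in $\fD$ are dormant. Then $\Pi\theta$ consists of the $r$ free parameters, with the $k+1$ biases shifted by at most $Q^{3/2}\leqslant\tau$. Its density on the unit ball around $\theta^*$ is at least $c_*e^{-\lambda(|\theta^*|+1)^2/2}\tau^{-k-1}$. If $|\Pi\theta-\theta^*|\leqslant\min\{T,1\}^{1/2}$, then $|\rho(\theta)|\leqslant C_*\sqrt T$ by Lemma~\ref{lem:reduce}. This proves \eqref{eq:Z}, and hence $Z_T\geqslant Q^{-C}$.

The first two bounds in \eqref{eq:typical} follow from $\nu_T\leqslant Q^C\mu$ and Gaussian tail bounds. The third follows from $\nu_T(|\rho|^2>aT\log Q)\leqslant Q^{-a/2}/Z_T$.
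\end{proof}

We call $\theta$ \emph{typical} at temperature $T$ if it satisfies \eqref{eq:typical}.

The next lemma quantifies the effect of one additional sample. Call a network $\omega$ \emph{close} to $\theta^*$ if it has the widths $k_l$ and, after a symmetry, each of its parameters other than the output bias is within $1/Q$ of that of $\theta^*$. Otherwise call it \emph{far}.

\begin{lemma}[separation by one sample]\label{lem:separate}
There is an integer $N=N(d,L,k)$ with the following property. Let $\theta^*$ range over a compact set of regular parameters with widths $k_l$, and let $Q$ be large in terms of this set and $D$. If $\omega$ has at most $k$ hidden neurons, has weights bounded by $Q$, and is far from $\theta^*$, then
\[
\operatorname{Leb}\{x:\ |x|\leqslant D,\ |f_\omega(x)-f_{\theta^*}(x)|\leqslant\delta\}\leqslant Q^N\delta^{1/N}\qquad(0<\delta\leqslant1).
\]
\end{lemma}

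\begin{proof}
There are finitely many choices of widths for $\omega$ and $\theta^*$, so we fix them. The integers $N_0,a_1,a_2,\dots$ below depend only on these widths.

\emph{Step 1: derivatives are polynomials.} Introduce a variable $t_j$ for each hidden neuron of $\omega$. For $1\leqslant i\leqslant d$, define a derivation $\partial_i$ of $\sR[W,t]$ by $\partial_iW=0$ and
\[
\partial_it_j=(1-t_j^2)W_{ji}\ \text{ in the first layer},\qquad\partial_it_j=(1-t_j^2)\sum_uW_{ju}\partial_it_u\ \text{ in later layers}.
\]
For a multi-index $\alpha\neq0$, let $P_\alpha=\partial^\alpha\sum_uW^{[L]}_ut_u$. Then $\partial_x^\alpha f_\omega(x)=P_\alpha(W,h(x))$, where $h(x)$ lists all hidden activations.

Conversely, take any $(W,t)$ with $\|t\|_\infty\leqslant1$. Delete the neurons with $t_j=\pm1$, and choose the remaining hidden biases so that the activations at $x=0$ are the $t_j$. The resulting network has derivatives $P_\alpha(W,t)$ at $0$. This holds because the derivations preserve the ideal generated by the relevant $t_j\mp1$, and modulo this ideal they are the derivations of the smaller network.

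Define $P^*_\alpha(W^*,t^*)$ in the same way for the widths $k_l$, with $W^*$ and $t^*$ as further variables. By Hilbert's basis theorem, the ideal generated by all $P_\alpha-P_\alpha^*$ is generated by those with $|\alpha|\leqslant N_0$, for some $N_0$. Put $F=\sum_{1\leqslant|\alpha|\leqslant N_0}|P_\alpha-P^*_\alpha|$.

\emph{Step 2: a \L ojasiewicz inequality.} Let $\Delta(W^*,t^*)$ be the product of the following polynomials:
\begin{itemize}
\item for each hidden neuron $j$, the factor $1-t_j^{*2}$ and the squared norms of its incoming and outgoing weight vectors;
\item for each pair $j\neq j'$ in a hidden layer and both signs, the factor $|(W^*_{j\cdot},t^*_j)\pm(W^*_{j'\cdot},t^*_{j'})|^2$.
\end{itemize}
Symmetries act linearly on $(W,t)$. If the two networks have the same widths, let $G$ be the smaller of $1$ and the distance from $(W^*,t^*)$ to the orbit of $(W,t)$. Otherwise let $G=1$. We work on the closed semialgebraic set where $\|t\|_\infty,\|t^*\|_\infty\leqslant1$.

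Suppose that $F=0$ and $\Delta\neq0$ at a point of this set. The two networks built in Step 1 then have the same derivatives of all positive orders at $0$. By analyticity they express the same function after adjusting an output bias. The second is regular with $k$ hidden neurons, and the first has at most $k$. By Lemma~\ref{lem:minimal}, no neuron was deleted and the two are related by a symmetry. Thus $G=0$.

So the continuous semialgebraic function $G\Delta$ vanishes wherever $F$ does. Hence a power of $G\Delta$ equals $F$ times a continuous semialgebraic function \cite[Theorem 2.6.6]{bcr}. Such a function on a closed set grows at most polynomially \cite[Proposition 2.6.2]{bcr}. Therefore
\begin{equation}\label{eq:loj}
(G\Delta)^{a_1}\leqslant(2+|W|+|W^*|)^{a_2}F.
\end{equation}

\emph{Step 3: sublevel sets.} Evaluate \eqref{eq:loj} at the weights of $\omega$ and $\theta^*$ and at their activations at a point $|x|\leqslant D$. By regularity and compactness, $\Delta$ is bounded below by a positive constant. We also have $G\geqslant Q^{-2}$. Otherwise the formula $b_j=\artanh h_j-\sum_uW_{ju}h_u$ would put the hidden biases within a constant multiple of $Q^{-2}$ of those of $\theta^*$ after a symmetry, and $\omega$ would be close.

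Let $g=f_\omega-f_{\theta^*}$. It follows that at each $|x|\leqslant D$ there are a unit vector $v$ and $1\leqslant j\leqslant N_0$ with $|\partial_v^jg(x)|\geqslant2Q^{-a_3}$. By Step 1, all derivatives of $g$ of orders $1$ to $N_0+1$ are bounded by $Q^{a_4}$. So $\{|x|\leqslant D\}$ is covered by $Q^{a_5}$ balls of radius at most $1$, on each of which $|\partial_v^jg|\geqslant Q^{-a_3}$ for a single pair $(v,j)$.

We now use the classical sublevel estimate \cite{ccw}: if $|\psi^{(j)}|\geqslant\beta$ on an interval, then $\{|\psi|\leqslant\delta\}$ has length at most $C_j(\delta/\beta)^{1/j}$. Apply it on the lines parallel to $v$ in each ball, integrate, and sum over the balls.
\end{proof}

\subsection{Concentration on the minimal network}

\begin{definition}[selection property]\label{def:select}
The pair $(f^*,X)$ has the \emph{selection property}, for given $\lambda,p_1,p_2$, if the matrix $(\nabla_\theta f_{\theta^*}(x_i))_{i=1}^n$ of the minimal network has rank $r$, and the following hold for all large $Q$ and all admissible widths and $\xi$.
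\begin{itemize}
\item[(S1)] For $0\leqslant s\leqslant S$, at most $k+1$ units are awake with $\nu_{T_s}$-probability at least $1-Q^{-10}$.
\item[(S2)] With $\nu_{T_S}$-probability at least $1-3Q^{-10}$, the parameter $\theta$ is typical, and $\Pi\theta$ has the widths $k_l$ and lies within $C_*/Q$ of a symmetric copy of $\theta^*$.
\end{itemize}
\end{definition}

Let $E_1$ be the set of $\theta$ with at least $k+2$ awake units. There are at most $Q$ units, and under $\mu$ each is awake independently with probability at most $Q^2/\tau$. Thus
\begin{equation}\label{eq:E1}
\mu(E_1)\leqslant(Q^3/\tau)^{k+2}.
\end{equation}
Suppose that $\theta\notin E_1$ is typical at temperature $T_S$. Its output unit is awake, since otherwise $|f_\theta(x_1)|\geqslant Q^2/2$. Together with Lemma~\ref{lem:reduce} and $\vep\leqslant Q^{-2}$, this shows that
\begin{equation}\label{eq:fit}
\Pi\theta\text{ has at most }k\text{ hidden neurons},\qquad\max_i|f_{\Pi\theta}(x_i)-f^*(x_i)|\leqslant1/Q.
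\end{equation}

The next proposition explains the threshold $r+1$. By \eqref{eq:Z}, the minimal network fits all the samples at the cost of a factor $T^{r/2}$. On average over the target, every competitor pays this factor for the first $r$ samples alone. Competitors with more neurons then lose by a power of $\tau$, and the others lose at sample $r+1$.

\begin{prop}[selection for almost every target]\label{prop:generic}
Let $\lambda=1$, $n\geqslant r+1$ and
\[
p_1\geqslant3k+L+21,\qquad p_2\geqslant2N\big(N+(k+1)p_1+L+15\big).
\]
Then the selection property holds for almost every $(\theta^*,X)\in\sR^r\times\sR^{d\times n}$.
\end{prop}

\begin{proof}
Write $X'=(x_1,\dots,x_r)$, and consider the map
\[
(\theta^*,X')\mapsto\big((f_{\theta^*}(x_i))_{i\leqslant r},X'\big).
\]
Its Jacobian determinant is analytic, and by Theorem~\ref{thm:known}(b) it is not identically zero. So almost all pairs $(\theta^*,X)$ are covered by countably many compact sets $\fU$ of the following form: $(\theta^*,X')$ lies in a closed ball on which $\theta^*$ is regular and near which this map is a diffeomorphism, and $|x_i|\leqslant D$ for $i>r$. Fix such a set. The rank condition holds on it.

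For a set $E$ of parameters of the model, define
\[
I_T(E)=\int_E\prod_{i=1}^{r+1}w_i\,d\mu(\theta),\qquad w_i=\exp\Big(-\frac{(f_\theta(x_i)-f_{\theta^*}(x_i))^2}{4T}\Big).
\]
For $T\geqslant\vep^2/2$ we have $|\xi|^2\leqslant2T$. Since $|\rho|^2\geqslant\frac12|\rho+\xi|^2-|\xi|^2$, it follows that
\begin{equation}\label{eq:nuI}
\nu_T(E)\leqslant e\,I_T(E)/Z_T
\end{equation}
for all admissible $\xi$. Now fix $\theta$ and change variables from $\theta^*$ to its first $r$ labels. These range over a bounded set, and each $w_i$ is a Gaussian function of one label. Hence
\begin{equation}\label{eq:average}
\int\prod_{i=1}^rw_i\,d\theta^*\,dX'\leqslant C_\fU\min\{T,1\}^{r/2},
\end{equation}
where the integral is over the ball and $C_\fU$ depends only on $\fU$. By Fubini's theorem and \eqref{eq:E1},
\begin{equation}\label{eq:int1}
\int_\fU I_T(E_1)\leqslant C_\fU\min\{T,1\}^{r/2}(Q^3/\tau)^{k+2}.
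\end{equation}

Let $E_2=E_2(\theta^*)$ be the set of $\theta$ such that $\|W\|_\infty\leqslant Q^{1/2}$, and $\Pi\theta$ has at most $k$ hidden neurons and is far from $\theta^*$. Take $T=T_S\leqslant\vep^2$ and $\theta\in E_2$. By Lemmas~\ref{lem:reduce} and~\ref{lem:separate}, the set of $|x|\leqslant D$ where $|f_\theta-f_{\theta^*}|\leqslant\sqrt\vep$ has measure at most $2Q^N\vep^{1/(2N)}$. If $x_{r+1}$ lies outside this set, then $w_{r+1}\leqslant e^{-1/(4\vep)}\leqslant4\vep$. We integrate first over $x_{r+1}$ and then use \eqref{eq:average}. With a larger $C_\fU$, this gives
\begin{equation}\label{eq:int2}
\int_\fU I_{T_S}(E_2)\leqslant C_\fU T_S^{r/2}Q^N\vep^{1/(2N)}.
\end{equation}

By Markov's inequality, outside a subset of $\fU$ of measure at most $C_\fU Q^{-L-3}$, the integrand in \eqref{eq:int1} or \eqref{eq:int2} is at most the right side with $C_\fU$ replaced by $Q^{L+3}$. For each large $Q$ there are at most $Q^{L-1}$ choices of widths and at most $Q^2$ temperatures $T_s$. The exceptional measures are therefore summable over all choices and all $Q$. By the Borel--Cantelli lemma, for almost every point of $\fU$ all these bounds hold once $Q$ is large. Then \eqref{eq:Z} and \eqref{eq:nuI} yield
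\[
\nu_{T_s}(E_1)\leqslant Q^{3k+L+11}\tau^{-1}\leqslant Q^{-10},\qquad\nu_{T_S}(E_2)\leqslant Q^{N+L+5}\tau^{k+1}\vep^{1/(2N)}\leqslant Q^{-10}.
\]
The first inequality is (S1). If $\theta\notin E_1\cup E_2$ is typical at temperature $T_S$, then $\Pi\theta$ is close to $\theta^*$ by the first part of \eqref{eq:fit}. The second part puts its output bias within $C_*/Q$ of that of $\theta^*$. This proves (S2).
\end{proof}

For an arbitrary target we cannot average, and we instead make each awake neuron so costly that it outweighs the factor $T^{r/2}$. Let $M_k$ be the largest number of parameters of an $L$-layer network with $k$ hidden neurons. There are at most $k^2/4$ weights between hidden neurons, so
\[
r\leqslant M_k\leqslant k(d+2)+k^2/4+1.
\]
For $L=2$ we have $M_k=r$.

\begin{prop}[selection for every target]\label{prop:every}
Let $\lambda=\log Q$, $n\geqslant M_k+1$, $p_2=2$ and $p_1\geqslant3k+2r+\kappa+17$. Then the selection property holds for almost every $X$.
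\end{prop}

\begin{proof}
The rank condition holds for almost every $X$ by Theorem~\ref{thm:known}(b) and analyticity. By \eqref{eq:Z} and \eqref{eq:E1},
\[
\nu_{T_s}(E_1)\leqslant\mu(E_1)/Z_{T_s}\leqslant2^{r/2}Q^{3k+6+\kappa+2r}\tau^{-1}\leqslant Q^{-10},
\]
which is (S1).

We claim that for almost every $X$, any network $\omega$ with at most $k$ hidden neurons that agrees with $f^*$ on $X$ expresses $f^*$. We may assume that $\omega$ has exactly $k$ hidden neurons and no empty layer, and we fix its widths. Suppose that $g_\omega=f_\omega-f^*$ is nonzero and vanishes on $X$. By analyticity there are multi-indices $\alpha_i$ with
\[
\partial_x^{\alpha_i}g_\omega(x_i)=0,\qquad\nabla_x\partial_x^{\alpha_i}g_\omega(x_i)\neq0\qquad(1\leqslant i\leqslant n).
\]
For fixed $\alpha_1,\dots,\alpha_n$, these conditions define a manifold of pairs $(\omega,X)$ of dimension at most $M_k+dn-n<dn$. Its projection to $X$ is a null set. A countable union proves the claim.

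Fix such an $X$. Let $\omega_j$ be networks with at most $k$ hidden neurons and uniformly bounded weights, whose values on $X$ converge to those of $f^*$. Along a subsequence the widths are constant, the weights and the output bias converge, and the hidden biases converge in $[-\infty,\infty]$. A neuron with an infinite limiting bias becomes constant, so the limit function is expressed by a network without such neurons. By the claim, this function is $f^*$. By Lemma~\ref{lem:minimal}, no neuron was lost, and the subsequence converges to a symmetric copy of $\theta^*$.

Here $R=1$, so typical weights are bounded independently of $Q$. Let $\theta\notin E_1$ be typical at temperature $T_S$. By \eqref{eq:fit} and the preceding paragraph, $\Pi\theta$ lies in any prescribed neighborhood of the symmetric copies of $\theta^*$ once $Q$ is large. The rank condition and \eqref{eq:fit} then bound its distance from them by $C_*/Q$. This proves (S2).
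\end{proof}

\section{Convergence of the training dynamics}\label{sec:dynamics}

In this section we assume that the selection property holds and that all hidden widths are at least $2n$. The width is needed for one purpose: spare neurons can keep the data fitted while the rest of the network is resampled.

\subsection{Low-loss paths through spare neurons}

Fix $T\in\{T_1,\dots,T_S\}$ and write $\nu=\nu_T$. Let $\theta,\theta'$ be independent with law $\nu$, and put
\[
\theta_\varphi=\theta\cos\varphi+\theta'\sin\varphi\qquad(0\leqslant\varphi\leqslant\pi/2).
\]
This map sends $\mu\otimes\mu$ to $\mu$. Hence the law of $\theta_\varphi$ is at most $Q^C\mu$ for every $\varphi$.

\begin{lemma}[canonical paths]\label{lem:paths}
On an event $\mathcal G$ of probability at least $1-5Q^{-10}$, there is a continuous, piecewise smooth path $\Gamma:[0,9]\to\sR^M$ from $\theta$ to $\theta'$, measurable in $(\theta,\theta')$, with the following properties.
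\begin{itemize}
\item[(a)] Every $\Gamma(s)$ satisfies \eqref{eq:typical} with a larger constant $C$, and $|\Gamma'(s)|\leqslant Q^C$.
\item[(b)] $\Gamma(s)$ differs from $\theta_{\varphi(s)}$ in at most $C$ coordinates. Here $\varphi(s)$ is $0$ on $[0,4]$, linear on $[4,5]$, and $\pi/2$ on $[5,9]$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{The event.} We require that $\theta$ and $\theta'$ be typical and have at most $k+1$ awake units each. This fails with probability at most $4Q^{-10}$. We also require that every $\theta_\varphi$ have fewer than $a$ awake units, for a constant $a$.

To choose $a$, take a grid of at most $2\tau$ angles with spacing at most $1/\tau$. For typical endpoints, a bias moves by less than $Q^2$ between grid points. At a given grid point, the probability that $a$ units have $|b_u|\leqslant2Q^2$ is at most $Q^C(2Q^3/\tau)^a\leqslant Q^C(2/Q)^a$. For a large constant $a$, the sum over the grid is at most $Q^{-10}$.

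\emph{Helpers.} Since $n\geqslant2k+3$, each hidden layer has at least $2n-2(k+1)\geqslant n-1$ neurons that are dormant in both $\theta$ and $\theta'$. Call the first $n-1$ of them the helpers of that layer.

Choose a direction $v$ for which the numbers $v^\TT x_i$ are distinct, and choose thresholds $c_1,\dots,c_{n-1}$ between consecutive values. Put $z_j(x)=\Lambda(v^\TT x-c_j)$. Let $A$ be the $n\times n$ matrix with rows
\[
\big(1,\tanh z_1(x_i),\dots,\tanh z_{n-1}(x_i)\big).
\]
As $\Lambda\to\infty$, it converges to an invertible sign matrix that depends only on $n$, up to the order of its rows. Fix $\Lambda=\Lambda(X)$ so that $\|A^{-1}\|\leqslant C$.

\emph{An interpolating map.} For a parameter $\vartheta$, define $\Psi(\vartheta)$ by overwriting coordinates, one layer at a time. In the first layer, give the $j$-th helper the preactivation $z_j$. In each later hidden layer, overwrite the bias of the $j$-th helper and its weights from the preceding helpers, so that its preactivation at $x_i$ is $z_j(x_i)$ for all $i$. The preceding helpers already have the activations recorded in $A$. So these $n$ coordinates are
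\[
A^{-1}\big(z_j(x_i)-e_j(x_i)\big)_{i=1}^n,
\]
where $e_j$ is the weighted input from the preceding neurons that are not helpers. Treat the output unit in the same way, with $y_i$ in place of $z_j(x_i)$. Then $\Psi$ is smooth, it changes at most $C$ coordinates, and $\rho(\Psi(\vartheta))=0$.

Suppose that $\vartheta$ has weights bounded by $CR$ and at most $C$ awake units. Hidden neurons that are not helpers keep their incoming parameters. By the first bound in Lemma~\ref{lem:reduce}, $(e_j(x_i))_i$ is the sum of a constant vector of size at most $CQR$ and a vector of size at most $CR$. The first column of $A$ is constant, so the constant vector affects only the new bias. The numbers $z_j(x_i)$ and $y_i$ and the coefficients of $z_j$ are bounded by $C_*\leqslant CR$. Hence the new weights are bounded by $CR$ and the new biases by $\tau$. By the chain rule, the derivative of $\Psi$ at $\vartheta$ has norm at most $Q^C$.

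\emph{The path.} We join $\theta$ to $\Psi(\theta)$ in four pieces, each taking unit time.
\begin{enumerate}
\item For each unit $j$ that is awake or is the output, and each helper $u$ in the preceding layer, add $W_{ju}\sgn b_u$ to $b_j$ and set $W_{ju}=0$. Call the result $\theta^1$, and follow the segment from $\theta$ to $\theta^1$. The reduced network, formed with the dormant hidden neurons of $\theta$, is constant on this segment.
\item Let $\theta^2$ agree with $\Psi(\theta^1)$ in the hidden layers and with $\theta^1$ in the output layer. Follow the segment from $\theta^1$ to $\theta^2$. Only incoming parameters of helpers change. Form the reduced network with the dormant hidden neurons of $\theta$ that are not helpers. In it, all weights from helpers to other units are zero, so its function is constant on this segment.
\item Follow the segment from $\theta^2$ to $\Psi(\theta^1)$. Only the output layer changes, so the residual decreases linearly to zero.
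\item Follow the image under $\Psi$ of the first segment, reversed. The residual stays zero.
\end{enumerate}
By Lemma~\ref{lem:reduce}, $|\rho|\leqslant|\rho(\theta)|+4\sqrt n\,e^{-3Q}$ on all four pieces. Next follow $\Psi(\theta_\varphi)$ from $\Psi(\theta)$ to $\Psi(\theta')$, with zero residual. Finally follow the four pieces for $\theta'$ in reverse.

We have applied $\Psi$ only at points with weights bounded by $CR$ and at most $C$ awake units. The bounds on $\Psi$ therefore give (a). Property (b) holds by construction.
\end{proof}

Property (b) keeps the congestion of these paths polynomial in $M$, although every coordinate moves.

\begin{prop}[weak Poincar\'e inequality]\label{prop:poincare}
For every smooth $g:\sR^M\to[0,1]$,
\[
\Var_\nu(g)\leqslant Q^C\int|\nabla g|\,d\nu+5Q^{-10}.
\]
\end{prop}

\begin{proof}
Let $U$ be uniform on $[-\sigma,\sigma]^M$ and independent of $(\theta,\theta')$. Let $\Omega$ be the set of points within $\ell^\infty$-distance $\sigma$ of a point satisfying \eqref{eq:typical} with the constant of Lemma~\ref{lem:paths}(a). The derivative of $\rho$ is bounded by $Q^C$ wherever the weights are bounded by $Q$. So we can choose $\sigma=Q^{-C}\leqslant Q^{-3}$ such that all points of $\Omega$ satisfy \eqref{eq:typical}, again with a larger constant.

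We identify measures with their densities, and write $\mu_I$ for the marginal of $\mu$ on a set $I$ of coordinates. For $z\in\Omega$, the bounds \eqref{eq:typical} give three facts:
\begin{itemize}
\item $\mu(z)=Z_Te^{|\rho(z)|^2/(2T)}\nu(z)\leqslant Q^C\nu(z)$;
\item $\mu_I(z)\geqslant Q^{-C|I|}$;
\item $\mu_I(z')\leqslant2\mu_I(z)$ whenever $\|z'-z\|_\infty\leqslant\sigma$.
\end{itemize}

On $\mathcal G$, join $\theta$ to $\theta+U$ by a segment, follow $\Gamma+U$, and join $\theta'+U$ to $\theta'$ by a segment. This path lies in $\Omega$ and has speed at most $Q^C$. We claim that at each fixed time its law, restricted to $\mathcal G$, is at most $Q^C\nu$.

Fix $s\in[0,9]$. Consider the part of $\mathcal G$ on which $\Gamma(s)$ and $\theta_{\varphi(s)}$ differ exactly in a given set $I$ of at most $C$ coordinates. Its contribution to the density of $\Gamma(s)+U$ at $z\in\Omega$ is at most
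\[
(2\sigma)^{-M}\,\mathbb P\big(\|(\theta_{\varphi(s)}-z)_{I^c}\|_\infty\leqslant\sigma\big)\leqslant Q^C(2\sigma)^{-|I|}\mu_{I^c}(z)\leqslant Q^C\mu(z)\leqslant Q^C\nu(z).
\]
There are at most $Q^C$ such sets $I$, which proves the claim for $\Gamma+U$. On the two end segments, the density at $z\in\Omega$ is at most $\Exp\,\nu(z-tU)\leqslant Q^C\mu(z)\leqslant Q^C\nu(z)$ for the relevant $t\in[0,1]$. This proves the claim.

Integrating $\nabla g$ along the path gives $\Exp\,\mathbf 1_{\mathcal G}|g(\theta)-g(\theta')|\leqslant Q^C\int|\nabla g|\,d\nu$. Since $0\leqslant g\leqslant1$, we have $\Var_\nu(g)\leqslant\Exp|g(\theta)-g(\theta')|$, and the complement of $\mathcal G$ contributes at most $5Q^{-10}$.
\end{proof}

\subsection{The cooling stages}

\begin{prop}[training follows the Gibbs measures]\label{prop:cool}
Suppose that $p_3\geqslant C$, and that $p_4$ is large enough in terms of $C$ and $p_3$. Then the law of the iterate after stage $S$ is within total variation distance $Q^{-2}$ of $\nu_{T_S}$.
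\end{prop}

\begin{proof}
Both $\mu$ and $\nu_{T_0}$ dominate $e^{-|\rho|^2/(2T_0)}\mu$. Therefore
\[
\TV(\mu,\nu_{T_0})\leqslant1-Z_{T_0}\leqslant\frac{\Exp_\mu|\rho|^2}{2T_0}\leqslant CQ^{-3}.
\]
Markov kernels contract total variation, and $S\leqslant CQ\log Q$. So it suffices to show that stage $s$, started from $\nu_{T_{s-1}}$, ends within $CQ^{-5}$ of $\nu=\nu_{T_s}$. Write $T=T_s$ and $t=\gamma K=Q^{p_3}$.

\emph{Warm start.} On the typical set for $T_{s-1}$,
\[
\frac{d\nu_{T_{s-1}}}{d\nu}=\frac{Z_{T_s}}{Z_{T_{s-1}}}\exp\Big(\frac{|\rho|^2}{2QT_{s-1}}\Big)\leqslant e^{C(\log Q)/Q}\leqslant2.
\]
Hence $\nu_{T_{s-1}}$ is the sum of $2g\nu$, with $0\leqslant g\leqslant1$, and a measure of mass at most $Q^{-10}$.

\emph{Continuous time.} Consider the diffusion $d\Theta=-\nabla J_T(\Theta)\,dt+\sqrt{2T}\,dB$. Its reversible measure $\nu$ is finite and has a smooth positive density. So the diffusion does not explode, and its semigroup $\mathcal P_t$ is self-adjoint on $L^2(\nu)$ with Dirichlet form $T\int|\nabla g|^2d\nu$; see \cite[Chapter 3]{bgl}. The function $\mathcal P_tg$ is smooth with values in $[0,1]$, and the spectral theorem gives $T\int|\nabla\mathcal P_tg|^2d\nu\leqslant1/t$. By Proposition~\ref{prop:poincare},
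\[
\Var_\nu(\mathcal P_tg)\leqslant Q^C(Tt)^{-1/2}+5Q^{-10}\leqslant9Q^{-10}
\]
if $p_3\geqslant C$. The diffusion carries $2g\nu$ to $2(\mathcal P_tg)\nu$, and $\int|2\mathcal P_tg-1|\,d\nu\leqslant7Q^{-5}$.

\emph{Discretization.} Let $C'$ denote constants that may also depend on $p_3$, but not on $p_4$. Start both the diffusion and the iteration \eqref{eq:update} from $\nu$. The first two derivatives of $J_T$ are bounded by $(Q+|\theta|)^C$. Stationarity and $\nu\leqslant Q^C\mu$ give
\[
\Exp\sup_{t'\leqslant t}|\Theta_{t'}|\leqslant\Exp_\nu|\theta|+t\,\Exp_\nu|\nabla J_T|+\sqrt{2T}\,\Exp\sup_{t'\leqslant t}|B_{t'}|\leqslant Q^{C'}.
\]
So the diffusion stays in a ball of radius $Q^{C'}$ with probability at least $1-Q^{-5}$.

In both processes, replace the drift by its value at the nearest point of this ball. The new drift is bounded by $\beta=Q^{C'}$ and is $\beta$-Lipschitz. Interpolate the iteration in time, holding the drift constant during each step. By Girsanov's theorem, the relative entropy of its path law with respect to that of the modified diffusion is at most
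\[
\frac{t}{4T}\,\beta^2\big(2\beta^2\gamma^2+4TM\gamma\big)\leqslant Q^{C'}\gamma.
\]
For large $p_4$, Pinsker's inequality makes these path laws $Q^{-5}$-close in total variation. Each modified process agrees with the original until it leaves the ball. Hence the original path laws at the grid times are $4Q^{-5}$-close. Reweighting the starting point by $2g\leqslant2$ multiplies their $L^1$ distance by at most $2$. Combining the three parts proves the required bound for stage $s$.
\end{proof}

\subsection{The noise-free stage}

\begin{lemma}[final descent]\label{lem:descent}
Suppose that the stage $T=0$ starts from a point $\theta_0$ with the properties in (S2). Then its last iterate satisfies \eqref{eq:goal}.
\end{lemma}

\begin{proof}
Fix the map $\Pi$ of $\theta_0$, and replace $\theta^*$ by the symmetric copy near $\Pi\theta_0$. Let $\ell(\omega)=\frac12\sum_i(f_\omega(x_i)-y_i)^2$ for $\omega\in\sR^r$. By the rank condition, there is a fixed ball $\mathcal B$ around $\theta^*$ on which $c_*I\preceq\nabla^2\ell\preceq C_*I$ for all small $\xi$. Since $|\nabla\ell(\theta^*)|\leqslant C_*|\xi|$, the function $\ell$ has a critical point $\hat\omega$ with $|\hat\omega-\theta^*|\leqslant C_*|\xi|$.

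Let $\theta_j$ be the iterates. Put $P=\Pi\Pi^\TT$ and $u_j=P^{-1/2}(\Pi\theta_j-\hat\omega)$. The rows of $P^{-1/2}\Pi$ are orthonormal. As long as $|\theta_j-\theta_0|\leqslant1$ and $\Pi\theta_j\in\mathcal B$, Lemma~\ref{lem:reduce} gives
\[
\nabla J_0(\theta_j)=\Pi^\TT H_j(\Pi\theta_j-\hat\omega)+\eta_j,\qquad|\eta_j|\leqslant e^{-2Q},
\]
where $H_j$ is the average of $\nabla^2\ell$ over the segment from $\hat\omega$ to $\Pi\theta_j$. Thus
\[
u_{j+1}=\big(I-\gamma P^{1/2}H_jP^{1/2}\big)u_j-\gamma P^{-1/2}\Pi\eta_j.
\]
The spectrum of $P^{1/2}H_jP^{1/2}$ lies in $[c_*,C_*Q]$, and $\gamma\leqslant Q^{-2}$. Therefore
\[
|u_j|\leqslant C_*Q^{-1}(1-\gamma c_*)^j+e^{-2Q}/c_*.
\]
Since $|\Pi\theta_j-\hat\omega|\leqslant\sqrt Q\,|u_j|$, the point $\Pi\theta_j$ stays in $\mathcal B$. The component of $\theta_j-\theta_0$ in the row space of $\Pi$ has norm $|u_j-u_0|$, and its component in $\ker\Pi$ has norm at most $\gamma Ke^{-2Q}$. So $|\theta_j-\theta_0|\leqslant1$ as well, and by induction the estimates hold for all $j\leqslant K$.

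Finally $\gamma K\geqslant Q^2$, so $|\Pi\theta_K-\theta^*|\leqslant C_*\sqrt Q\,e^{-2Q}+C_*|\xi|$. The map $\omega\mapsto f_\omega$ is Lipschitz on $\mathcal B$, uniformly over $|x|\leqslant D$. One more application of Lemma~\ref{lem:reduce} gives \eqref{eq:goal}.
\end{proof}

\section{Global recovery guarantees for DNNs}

\begin{thm}[global recovery at the optimistic sample size plus one]\label{thm:main}
For all $d$, $L$ and $n$ there are exponents $p_1,\dots,p_4$, depending only on $d$, $L$ and $n$, with the following property. Take any $L$-layer architecture with $r\leqslant n-1$ parameters. For almost every $(\theta^*,X)\in\sR^r\times\sR^{d\times n}$, the target $f^*=f_{\theta^*}$ satisfies $O(f^*)=r$ and has a global recovery guarantee from $X$, with $\lambda=1$ and these exponents.
\end{thm}

\begin{proof}
Almost every $\theta^*$ is regular, so $O(f^*)=r$ by Lemma~\ref{lem:minimal}. There are finitely many architectures with $r\leqslant n-1$. Choose $p_1$, and then $p_2$, so that Proposition~\ref{prop:generic} applies to all of them. Then the selection property holds almost everywhere. For $\lambda=1$ the constants $C$ depend only on $d,L,n,p_1,p_2$. So we can choose $p_3$ and $p_4$ in Proposition~\ref{prop:cool} in terms of $d$, $L$ and $n$ alone.

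By that proposition and (S2), the iterate after stage $S$ satisfies the hypothesis of Lemma~\ref{lem:descent} with probability at least $1-Q^{-2}-3Q^{-10}\geqslant1-1/Q$. The lemma gives \eqref{eq:goal}.
\end{proof}

\begin{thm}[global recovery of every target]\label{thm:every}
Let $f^*$ be any nonconstant function expressed by an $L$-layer tanh network, and let $k$ be the number of hidden neurons of its minimal network. If $n\geqslant M_k+1$, then $f^*$ has a global recovery guarantee from almost every $X\in\sR^{d\times n}$, with $\lambda=\log Q$ and with exponents that may depend on $f^*$ and $X$. For $L=2$, the condition on $n$ is $n\geqslant O(f^*)+1$.
\end{thm}

\begin{proof}
Proposition~\ref{prop:every} gives the selection property. Apply Proposition~\ref{prop:cool} and Lemma~\ref{lem:descent} as above. For $L=2$ we have $M_k=r=O(f^*)$.
\end{proof}

\begin{rmk}[number of steps and random inputs]
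With exact labels, take $Q=\lceil\max\{Q_0,M,\log(1/\eta),1/\delta\}\rceil$. Training then reaches error $\eta$ with probability at least $1-\delta$ in at most $Q^{p_3+p_4+2}$ steps. Since the exceptional sets are null, both theorems apply almost surely to inputs drawn from any density.
\end{rmk}

\begin{table}[htb]
\centering
\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|l|}
\hline
Result & Type of guarantee & Sample size\\ \hline
\cite{llr} & linearization at a target point & $r$\\ \hline
\cite{gt} & local convergence, exact architecture & $2r+1$\\ \hline
\cite{yii} & random interpolator & $\sum_{l=1}^Lk_l(m_{l-1}+1)+1$\\ \hline
Theorem~\ref{thm:main} & global training, almost every target & $r+1$\\ \hline
Theorem~\ref{thm:every} & global training, every nonconstant target & $M_k+1$, which is $r+1$ if $L=2$\\ \hline
\end{tabular}
\caption{Sufficient sample sizes for a model with widths $m_l$ and a target whose minimal network has widths $k_l$ and $r=O(f^*)$ parameters.}
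\label{tab:compare}
\end{table}

\section{Conclusion}

For deep tanh networks and almost every target, the optimistic sample size is the threshold for recovery up to one sample, and gradient-based training from a random initialization attains it. Additional width costs no samples. In our proof it supplies the spare neurons that let training move between interpolants, while the weak decay of the biases makes the minimal network the most probable one.

Three questions remain open. (i) For $L\geqslant3$, do $O(f^*)+1$ samples suffice for every target? We prove this outside a null set, and otherwise need $M_k+1$. (ii) Can the degree of the polynomial running time be made independent of the size of the target? Our exponents come from Hilbert's basis theorem and a \L ojasiewicz inequality, and we have not made them or $Q_0$ explicit. (iii) How many samples does noise-free gradient descent from a small initialization need? This is the regime of the experiments in \cite{llr}, and our argument does not cover it.

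\end{document}
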